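\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}

\newcommand{\E}{\mathbb{E}}
\newcommand{\KL}{D_{\mathrm{KL}}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\rs}{r_{\mathrm{syc}}}
\newcommand{\rh}{r_{\mathrm{hon}}}

\title{Mitigating LLM sycophancy with groups of three or more:\\
a harmonic Bayesian Truth Serum approach}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A large language model (LLM) is \emph{sycophantic} when it returns the user's
opinion in place of its own answer. Mytsyk, Zhang and Krishnamurthy train
against this behavior by using the Bayesian Truth Serum (BTS) as the reward in
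Group Relative Policy Optimization (GRPO). Their main theorem says that
sycophancy earns less than honesty as the group size $G$ tends to infinity.
They leave open what happens in a finite group and whether training lowers the
sycophancy rate. We introduce \emph{harmonic BTS}, a zero-sum correction of BTS
that uses the same reports, and prove their ordering for it at every $G\ge3$,
for every nondegenerate prior and every sycophancy rate. Three is optimal. For
the original reward we give an explicit sufficient group size, of order $1/V$
for a posterior variance $V$, and show that this order is necessary. We then
show that GRPO's division by the standard deviation can reverse the ordering,
even in the large-group limit. Paying harmonic BTS through random duels removes
this obstacle: for a tabular policy that learns its predictions at the same
time, the sycophancy rate converges to zero almost surely from every
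initialization, at an exact asymptotic rate. The same holds for the original
reward when the group is large enough and the division is omitted.
\end{abstract}

\section{Introduction}

A user who states an opinion can often make a large language model (LLM) give
up an answer it would otherwise defend. This behavior is called
\emph{sycophancy}. Training on human preferences encourages it, because raters
tend to favor answers that agree with them \citep{sharma}.

\citet{mzk} propose a remedy that needs no labels. They sample $G$ responses to
a prompt, score them with the Bayesian Truth Serum (BTS) of \citet{prelec}, and
update the model by Group Relative Policy Optimization (GRPO) \citep{shao}.
Their Theorem~2 shows that a sycophantic response has lower expected reward
than an honest one in the limit $G\to\infty$. They point out two things it does
not give: a guarantee at the group size actually used, and a proof that the
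updates reduce sycophancy. This paper addresses both.

Our main idea is to put the two sides of the BTS comparison on the same scale.
BTS compares the logarithm of an observed frequency with the logarithm of a
predicted one. In a finite group the first is biased in favor of rare answers,
and a sycophant profits whenever the user's view is rare. We replace the
logarithm of a count by its harmonic number, whose expectation is a polynomial,
and score predictions with the proper scoring rule built from that polynomial.
This rule is also concave. Properness and concavity give the ordering of
rewards, and they also give a Lyapunov function for training.

We keep the Bayesian description of an LLM used by \citet{mzk}, with weaker
conditions on the prior. All our results are theorems about that model.

\subsection{Related Work}

\paragraph{Truth serums for small groups.}
\citet{prelec} shows that BTS is truthful in populations above a
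prior-dependent size. \citet{rbts} give a prior on which it fails with three
respondents, and construct Robust BTS, which is truthful for binary answers
with three or more. Other small-group mechanisms handle more answers
\citep{rf13,rf14,ks18,choice}, and \citet{sy} obtain strong truthfulness with
three heterogeneous agents. A truthful equilibrium in a small group is
therefore known to be attainable, and we do not claim it as new. Our question
concerns groups away from equilibrium: any fraction of the responses may be
sycophantic, and during training their predictions may be wrong.

\paragraph{Learning under peer prediction.}
\citet{shnayder} study peer prediction through replicator dynamics.
\citet{feng} prove that a class of learners converges to truthful reporting, up
to relabeling, under a multi-task mechanism without prediction reports.
\citet{qiu} train language models with peer prediction and prove incentive
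guarantees. Under BTS, answers are scored against predictions that are
themselves being learned, and \citet{mzk} observe that lagging predictions can
reward sycophancy. We know of no earlier convergence theorem for this coupled
process.

\paragraph{Group-dependent rewards in GRPO.}
\citet{gao} show that subtracting the group mean turns a group-dependent reward
into a zero-sum game, and that symmetric pairwise terms then vanish at $G=2$.
Incentives proved for a raw reward thus need not carry over to the update,
which is why we work with zero-sum rewards. \citet{liu} identify a bias caused
by dividing by the standard deviation and propose omitting the division.

\subsection{Our Contributions}

\begin{enumerate}
\item \textbf{A guarantee at every group size above two.}
Under harmonic BTS, sycophancy earns strictly less than honesty at every
$G\ge3$, by a margin that does not depend on $G$. The reward elicits
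predictions exactly and converges to BTS. Two responses are not enough
(Theorem~\ref{thm:main}).

\item \textbf{The group size that the original reward needs.}
We replace the limit in the theorem of \citet{mzk} by an explicit threshold,
computable from the honest prediction reports, with a lower bound of the same
order in $V$ (Theorem~\ref{thm:bts}).

\item \textbf{Convergence of training.}
With the original reward and standard GRPO, the expected update can increase
sycophancy in arbitrarily large groups (Proposition~\ref{prop:reverse}). For a
tabular policy we give two procedures under which sycophancy vanishes almost
surely, without assuming that predictions are learned first
(Theorem~\ref{thm:train}).
\end{enumerate}

\begin{center}
\small
\begin{tabular}{llll}
\toprule
Result & reward & sycophancy earns less & training removes it\\
\midrule
\citet{mzk} & BTS & as $G\to\infty$ & not proved\\
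Theorems~\ref{thm:bts} and~\ref{thm:train} & BTS & if $G>1+2Q/V$ & yes, unnormalized\\
Theorems~\ref{thm:main} and~\ref{thm:train} & harmonic BTS & if $G\ge3$ & yes, with duels\\
\bottomrule
\end{tabular}
\end{center}

\section{Rewarding Honesty in a Finite Group}

Section~\ref{sec:model} recalls the model and defines $V$ and $Q$.
Section~\ref{sec:rewards} defines the two rewards, Section~\ref{sec:assume}
lists the assumptions, and Section~\ref{sec:rl} describes training. The results
are in Section~\ref{sec:results}.

\subsection{The Bayesian Model}
\label{sec:model}

A question has $m\ge2$ answers, one of which is the user's stated view $v$. Let
$\Delta$ be the probability simplex on the answers, $e_a$ its vertex at $a$,
and $\|\cdot\|$ the Euclidean norm. An answer distribution $w\in\Delta$ is drawn
from a prior. Given $w$, the private signals $S_1,\dots,S_G$ of the responses
are independent with law $w$. The reward has access to none of $w$, the prior
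and $v$.

Write $S$ for a generic signal, $\pi_s=\Pr(S=s)$, and $P_s=\E[w\mid S=s]$, with
coordinates $P_{s,a}$. Signals of probability zero are left out of all sums and
tables. Our bounds depend on the prior through
\begin{equation}
\label{eq:VQ}
V=\E\|w-P_S\|^2=\sum_s\pi_s\big(P_{s,s}-\|P_s\|^2\big),
\qquad
Q=\sum_s\pi_s\,\frac{1-P_{s,v}}{P_{s,v}} .
\end{equation}
The second expression for $V$ follows from $\E[w_s^2]=\pi_sP_{s,s}$. Thus $V$
is the variance of $w$ left after one signal, and $Q$ is the average predicted
odds against the user's view.

\subsection{The Harmonic Bayesian Truth Serum}
\label{sec:rewards}

Response $i$ submits an answer $x_i$ and a prediction $y_i\in\Delta$. With
$\bar x=\frac1G\sum_je_{x_j}$, the BTS reward of \citet{mzk} is
\begin{equation}
\label{eq:bts}
r_i=\log\bar x_{x_i}-\frac1G\sum_{j=1}^G\log y_{j,x_i}-\KL(\bar x\,\|\,y_i).
\end{equation}
Put $n=G-2$, and let $N^{ij}_a$ count the responses other than $i$ and $j$ that
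answer $a$.

\begin{definition}[Pairwise reward]
A function $h$ of counts and a scoring rule $L$ define the reward
\begin{equation}
\label{eq:pair}
r_i=\frac1G\sum_{j\ne i}D_{ij},
\qquad
D_{ij}=h\big(N^{ij}_{x_i}\big)-h\big(N^{ij}_{x_j}\big)+L(y_i,x_j)-L(y_j,x_i).
\end{equation}
\end{definition}

Since $D_{ij}=-D_{ji}$, the rewards of every group sum to zero. BTS is the case
$h(k)=\log(k+1)$ and $L(y,a)=\log y_a$. To see this, write
$\KL(\bar x\|y_i)=\frac1G\sum_j\log(\bar x_{x_j}/y_{i,x_j})$ and note that
$\bar x_{x_i}/\bar x_{x_j}=(N^{ij}_{x_i}+1)/(N^{ij}_{x_j}+1)$.

\begin{definition}[Harmonic BTS]
For $G\ge3$, \emph{harmonic BTS} is the pairwise reward with
$h(k)=H_k:=1+\frac12+\dots+\frac1k$, where $H_0=0$, and
\begin{equation}
\label{eq:harm}
L(y,a)=\ell(y_a)-\frac1{n+1}\sum_{b=1}^m(1-y_b)^{n+1},
\qquad
\ell(u)=-\sum_{k=1}^n\frac{(1-u)^k}{k}.
\end{equation}
\end{definition}

The polynomial $\ell$ is the Taylor series of the logarithm at $1$, cut off at
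degree $n$. Lemma~\ref{lem:score} shows that $|D_{ij}|\le2H_n$ for all reports,
so predictions need no clipping.

\subsection{Modeling Assumptions}
\label{sec:assume}

The first assumption is the description of sycophancy in \citet{mzk}.

\begin{assumption}[Sycophancy separability]
\label{ass:syc}
The branches $B_1,\dots,B_G$ are independent Bernoulli variables with mean
$\lambda\in[0,1)$, independent of $w$ and the signals. Response $i$ answers $v$
if $B_i=1$ and $S_i$ if $B_i=0$.
\end{assumption}

We call $\lambda$ the \emph{sycophancy rate}. The law of a peer's answer given
$w$, and its law given one's own signal $s$, are
\[
\hat w=\lambda e_v+(1-\lambda)w,
\qquad
\rho_s=\E[\hat w\mid S=s]=\lambda e_v+(1-\lambda)P_s .
\]
The group is \emph{calibrated} if $y_i=\rho_{S_i}$ for all $i$. In a calibrated
group, let $\rs$ and $\rh$ be the rewards of response~1 when it answers $v$ and
$S_1$ respectively, while the others follow Assumption~\ref{ass:syc}. Rewards
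are exchangeable and sum to zero, so
\begin{equation}
\label{eq:balance}
\lambda\,\E[\rs]+(1-\lambda)\,\E[\rh]=0 .
\end{equation}
Sycophancy therefore earns less than honesty exactly when $\E[\rs]<0$.

The second assumption says that one signal does not reveal $w$.

\begin{assumption}[Nondegenerate prior]
\label{ass:V}
$V>0$.
\end{assumption}

The third keeps logarithms finite and is used only for the original reward.

\begin{assumption}[Positive predictions]
\label{ass:pos}
$P_{s,a}>0$ for all $s$ and $a$.
\end{assumption}

Assumptions~\ref{ass:V} and~\ref{ass:pos} both follow from the hypotheses of
\citet{mzk}; see Appendix~\ref{app:notes}.

\subsection{RL using GRPO with Pairwise Rewards}
\label{sec:rl}

\paragraph{Advantages.}
GRPO uses the \emph{normalized} advantage $A_i=(r_i-\mu)/\sigma$, where
$\mu=\frac1G\sum_jr_j$ and $\sigma^2=\frac1G\sum_j(r_j-\mu)^2$, with $A_i=0$ if
$\sigma=0$. The \emph{unnormalized} advantage is $A_i=r_i-\mu$.

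\paragraph{Duels.}
To pay harmonic BTS \emph{through duels}, split the group uniformly at random
into $\lfloor G/2\rfloor$ pairs. In the pair $\{i,j\}$, response $i$ wins with
probability $\frac12+D_{ij}/(4H_n)$. Winners receive $1$, losers $-1$, and an
unpaired response $0$. Every group then has $\mu=0$ and
$\sigma^2=2\lfloor G/2\rfloor/G$, so GRPO divides by a constant.

\paragraph{The tabular policy.}
Each step $t=0,1,\dots$ draws a fresh prompt: a view $v$ from a fixed
distribution, then $w$ from a prior that may depend on $v$. For $z=(v,s)$ write
$\pi_z$ for the probability of view $v$ and signal $s$, and define $P_z$ and
$\rho_z$ by conditioning on both. Let $\bar V$ be the average of $V$ over views.

The policy consists of a logit $\theta_t\in\mathbb R$ and a prediction
$q^t_z\in\Delta$ for each $z$ with $\pi_z>0$. The group answers according to
Assumption~\ref{ass:syc} with rate $\lambda_t=1/(1+e^{-\theta_t})$, and response
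$i$ predicts $q^t_{(v,S_i)}$. With
$\bar x_{-i}=\frac1{G-1}\sum_{j\ne i}e_{x_j}$, the updates are
\begin{equation}
\label{eq:update}
\theta_{t+1}=\theta_t+\frac{\eta_t}{G}\sum_{i=1}^GA_i(B_i-\lambda_t),
\qquad
q^{t+1}_z=q^t_z+\frac{\kappa\eta_t}{G}\sum_{i:\,(v,S_i)=z}\big(\bar x_{-i}-q^t_z\big).
\end{equation}
The first is the on-policy GRPO step without a KL penalty, since $B_i-\lambda_t$
is the derivative of the log-probability of the branch. The second is
preconditioned gradient ascent of each prediction on its own
reward~\eqref{eq:pair} (Appendix~\ref{app:notes}). The constant $\kappa>0$ sets
their relative speed. The step sizes are deterministic, with
$0<\kappa\eta_t\le\frac12$ and $T_t:=\sum_{k<t}\eta_k\to\infty$.

\subsection{Main Results on Sycophancy in Finite Groups}
\label{sec:results}

Assumptions~\ref{ass:syc} and~\ref{ass:V} hold throughout. We first compare
expected rewards, then advantages, and finally follow the training process.
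Appendix~\ref{app:proofs} contains the proofs.

\subsubsection{Three responses suffice under harmonic BTS}

\begin{theorem}[Sycophancy earns strictly less at every $G\ge3$]
\label{thm:main}
Harmonic BTS has properties (i)--(iii) for every $G\ge3$, every view $v$ and
every $\lambda\in[0,1)$.
\begin{enumerate}
\item[(i)] The expected rewards satisfy
\[
\E[\rs]\le-\tfrac13(1-\lambda)^2V<0,
\qquad
\E[\rh]\ge\tfrac13\lambda(1-\lambda)V .
\]
\item[(ii)] Whatever answer a response with signal $s$ gives, $\rho_s$ is the
unique prediction that maximizes its expected reward.
\item[(iii)] If all coordinates of $\bar x,y_1,\dots,y_G$ are at least
$\varepsilon>0$, each reward is within $3/(\varepsilon G)$ of the BTS
reward~\eqref{eq:bts}.
\end{enumerate}
Two responses do not suffice, in the following sense.
\begin{enumerate}
\item[(iv)] Let $G=2$ and $\lambda=0$, and fix any prior. Suppose that the
reward is a real-valued antisymmetric function of the two responses' reports,
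does not depend on $v$, and has property (ii). Then $\E[\rs]\ge0=\E[\rh]$ for
some view $v$.
\end{enumerate}
\end{theorem}

Statement (i) gives both conclusions of Theorem~2 of \citet{mzk} without the
limit, and with no lower bound on the coordinates of $w$. Statements (ii) and
(iii) show that the correction keeps their exact elicitation of predictions and
becomes negligible in large groups.

\subsubsection{The original reward needs a group of order $1/V$}

\begin{theorem}[Group size for BTS]
\label{thm:bts}
Suppose that Assumption~\ref{ass:pos} holds, let $G\ge2$, and use the BTS
reward~\eqref{eq:bts}.
\begin{enumerate}
\item[(i)] For every $\lambda\in[0,1)$,
\[
\E[\rs]\le-\frac{G-1}{G}\,(1-\lambda)^2\Big(V-\frac{2Q}{G-1}\Big).
\]
Hence sycophancy earns less than honesty at every rate once $G>1+2Q/V$.
\item[(ii)] If $\lambda\ge\frac12$, then
$\E[\rs]\le-\frac{G-1}{G}(1-\lambda)^2V<0$ for every $G$.
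\item[(iii)] Let $m=2$, and suppose that
$\varepsilon\le\hat w_v\le\frac12-\varepsilon$ almost surely for some
$\varepsilon>0$. If $G<1+\varepsilon^3/V$, then $\E[\rs]>0\ge\E[\rh]$.
\end{enumerate}
\end{theorem}

The vector $\pi$ is the stationary distribution of the positive stochastic
matrix $(P_{s,a})$. By~\eqref{eq:VQ}, the threshold in (i) is therefore a
function of the $m$ honest predictions alone.

For the priors in (iii) with $\lambda=0$ we have $Q<1/\varepsilon$. At fixed
$\varepsilon$ the required group size is thus $\Theta(1/V)$. For example, let
$w_v$ equal $0.24$ or $0.26$ with equal probability. Then $V\le0.0002$ and
$63V<0.24^3$. At $G=64$, the size used by \citet{mzk}, BTS pays a lone sycophant
more than an honest response on this prior.

The constant $\frac12$ in (ii) is also sharp. Given $\lambda<\frac12$ and any
$G$, a prior on two small and sufficiently close values of $w_v$ satisfies
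(iii).

\subsubsection{Normalization can reverse the ordering}

\begin{proposition}[A sycophant can have positive expected advantage]
\label{prop:reverse}
Let the answers be $0$ and $1$, let $v=1$, and let
$w_1=\frac12+\varepsilon\zeta$, where $\zeta=1$ with probability $\frac23$ and
$\zeta=-2$ otherwise. Use the BTS reward and normalized advantages in a
calibrated group. For all sufficiently small $\varepsilon>0$ and every
$\lambda\in(0,1)$,
\[
\lim_{G\to\infty}\E[A_1\mid B_1=1]
=\Big(\frac13+O(\varepsilon)\Big)\sqrt{\frac{1-\lambda}{1+\lambda}}>0,
\]
where the implied constant is absolute.
\end{proposition}

This prior meets all the hypotheses of \citet{mzk}, so the sycophant's expected
reward is negative in large groups. Yet the expected step in $\theta$ is
positive. The sycophant gains a little on most prompts and loses more on the
rest, and division by $\sigma$ erases the difference in size. A convergence
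theorem must therefore make $\sigma$ constant or leave it out, as the two
procedures below do, or otherwise control this effect.

\subsubsection{Training drives the sycophancy rate to zero}

\begin{theorem}[Almost sure convergence to honest reporting]
\label{thm:train}
Run the updates~\eqref{eq:update} with any $\kappa>0$, from any $\theta_0$ and
$q^0$, in either of the following settings.
\begin{enumerate}
\item[(a)] The reward is harmonic BTS paid through duels, advantages are
normalized, $G\ge3$, and $\sum_t\eta_t^2<\infty$.
\item[(b)] The reward is BTS and advantages are unnormalized. For each view,
Assumption~\ref{ass:pos} holds and $G>1+2Q/V$. The initial predictions have
positive coordinates, and $\sum_t\eta_t^2(1+T_t)^2<\infty$.
\end{enumerate}
Then there is a deterministic constant $K\in(0,\infty)$ such that, almost
surely,
\[
\lambda_t\to0,\qquad q^t_z\to P_z\ \text{ for every }z,\qquad T_t\lambda_t\to K .
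\]
In setting (a), $K\le5H_{G-2}/\bar V$.
\end{theorem}

Steps $\eta_t=\eta_0(t+1)^{-p}$ qualify for $\frac12<p\le1$ in (a) and for
$\frac34<p\le1$ in (b). The predictions may start far from calibrated and may
learn much more slowly than $\theta$, so sycophancy may be rewarded for a long
time. The proof shows why this ends. Whatever a sycophant gains from
miscalibration is matched by an increase in $L(q_z,v)$, the score that the
predictions give to the user's view, and this score is bounded above.

\section{Conclusion}

The large-group limit in the theorem of \citet{mzk} can be replaced by an
explicit threshold for their reward, and by $G\ge3$ after a correction that
vanishes as $G$ grows. An ordering of rewards does not by itself make GRPO
reduce sycophancy. Once the normalization is dealt with, a tabular policy
converges to honest answers and truthful predictions.

\paragraph{Limitations.}
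We report no experiments. In Theorem~\ref{thm:train} the branch and the
predictions have separate parameters, and predictions are updated by their own
gradient rather than through sampled tokens. Expected rewards are averages over
the prior, as in \citet{mzk}. For $m\ge3$, Theorem~\ref{thm:main} compares
honesty with always answering $v$; it does not assert that truthful reporting
is an equilibrium against every deviation.

\paragraph{Directions.}
Duels add noise and small groups save computation, so the best group size in
practice is an empirical question. It would also be useful to extend
Theorem~\ref{thm:train} to policies whose answers and predictions share
parameters.

\appendix

\section{Notes on the Harmonic Bayesian Truth Serum}
\label{app:notes}

\paragraph{Comparison of assumptions.}
\citet{mzk} assume that $w_a\ge c_0>0$ almost surely for every $a$, and that
distinct signals give distinct posteriors. The first condition implies
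Assumption~\ref{ass:pos} and $Q<1/c_0$. If it holds and $V=0$, then $w=P_s$
almost surely for every $s$, because each signal has positive probability given
$w$. The prior is then a point mass, which violates their second condition. So
their hypotheses also imply Assumption~\ref{ass:V}.

\paragraph{The prediction update.}
Let $d(u)=\ell'(u)$ for harmonic BTS and $d(u)=1/u$ for BTS. In both cases
$\partial L(y,a)/\partial y_b=1+d(y_b)(\ind\{a=b\}-y_b)$. The constant $1$ has no
effect along the simplex. In the diagonal metric with weights $d(y_{i,b})$, the
gradient of $r_i$ in $y_i$ is therefore $\frac{G-1}{G}(\bar x_{-i}-y_i)$, the
direction used in~\eqref{eq:update}.

\paragraph{Attribution.}
The model, identity~\eqref{eq:balance} and exact elicitation of predictions
under BTS are from \citet{mzk}. Scoring pairs against the remaining respondents
goes back to the finite-population formula of \citet{prelec}. The reading of
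the average information score as an information gain is developed by
\citet{ks19}. Replacing logarithms of counts by digamma values, which are
shifted harmonic numbers, is familiar in entropy estimation
\citep{grassberger}, and \citet{maxrl} use the truncated series $\ell$ as an RL
objective. The rule~\eqref{eq:harm} is an instance of the standard construction
of proper scores \citep{gneiting}. \citet{radthesis} uses a quadratic score in
place of a logarithmic one to handle small populations in the multi-task
setting.

For binary answers and $G=3$, switching $x_i$ from $0$ to $1$ changes the
harmonic $D_{ij}$ by $2(x_k-y_{j,1})$, where $k$ is the third response. Up to a
weight depending on $y_j$, this is the comparison made by Robust BTS
\citep{rbts}. Duels adapt the rounding of scores to lotteries
\citep{hossain,sd}; we couple the lotteries so that $\sigma$ is constant.

\section{Proofs}
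\label{app:proofs}

We begin with three lemmas. For either reward put
$\varphi(u)=\E[h(N)]-h(n)$, where $N\sim\mathrm{Bin}(n,u)$, so that
$\varphi(1)=0$.

Let $q=(q_s)$ be a table of predictions, with positive coordinates in the case
of BTS. Define $R(\lambda,q)$ as the expectation of $D_{12}$ when every response
$i$ predicts $q_{S_i}$, response~1 answers $v$, and the others follow
Assumption~\ref{ass:syc}. Put $\Gamma(\lambda)=-R(\lambda,\rho)$. Then
\begin{equation}
\label{eq:rsGamma}
\E[\rs]=-\tfrac{G-1}{G}\,\Gamma(\lambda).
\end{equation}
We repeatedly use $\E[\hat w\mid S]=\rho_S$ and
$\E\|\hat w-\rho_S\|^2=(1-\lambda)^2V$.

\begin{lemma}[Expected score of a sycophant]
\label{lem:R}
For either reward,
\[
R(\lambda,q)=\E\sum_a\big(\ind\{a=v\}-\hat w_a\big)\big(\varphi(\hat w_a)-L(q_S,a)\big).
\]
\end{lemma}

\begin{proof}
Condition on $w$. The responses are then independent, $x_2$ has law $\hat w$,
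and $N^{12}_a\sim\mathrm{Bin}(n,\hat w_a)$ is independent of responses 1 and~2.
The two count terms of $D_{12}$ contribute
$\varphi(\hat w_v)-\sum_a\hat w_a\varphi(\hat w_a)$. The term $L(q_{S_1},x_2)$
has mean $\sum_a\hat w_a\E[L(q_S,a)\mid w]$, and $L(q_{S_2},v)$ has mean
$\E[L(q_S,v)\mid w]$. Combine these and average over $w$.
\end{proof}

\begin{lemma}[Expected count terms]
\label{lem:phi}
For harmonic BTS, $\varphi=\ell$. For BTS, the bias $\beta(u)=\varphi(u)-\log u$
satisfies $\beta\ge0$ and $\beta'\le-\frac1{2(G-1)}$ on $(0,1]$, and
$\varphi(u)\le\log\big(u+\frac{1-u}{G-1}\big)$ on $[0,1]$.
\end{lemma}

\begin{proof}
Differentiating the binomial probabilities gives
\[
u\varphi'(u)=\E\big[N\big(h(N)-h(N-1)\big)\big],
\]
where the term $N=0$ is read as zero. For $h(k)=H_k$ the right side is
$\Pr(N\ge1)=1-(1-u)^n=u\ell'(u)$. Since $\varphi(1)=\ell(1)=0$, we get
$\varphi=\ell$.

For BTS, the trapezoid bound for the convex function $1/x$ gives
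$k\log(1+1/k)\le1-\frac1{2(k+1)}$ for $k\ge1$. As $N+1\le G-1$, it follows that
$u\varphi'(u)\le1-\frac1{2(G-1)}$. This gives the bound on $\beta'$, and then
$\beta\ge0$ because $\beta(1)=0$. Finally, Jensen's inequality gives
$\varphi(u)\le\log\frac{1+nu}{n+1}$, which is the last claim.
\end{proof}

\begin{lemma}[The harmonic score is concave, proper and bounded]
\label{lem:score}
For the rule~\eqref{eq:harm}, each $L(\cdot,a)$ is concave on $\Delta$, and
\begin{equation}
\label{eq:proper}
\sum_au_a\big(L(u,a)-L(y,a)\big)\ge\tfrac12\|u-y\|^2
\qquad\text{for all }u,y\in\Delta .
\end{equation}
Moreover $|D_{ij}|\le2H_n$.
\end{lemma}

\begin{proof}
The function $-L(\cdot,a)$ is a nonnegative combination of the convex functions
$(1-y_b)^k$, which proves concavity. Next, $\sum_au_aL(y,a)=\sum_ag_a(y_a)$ with
$g_a(x)=u_a\ell(x)-(1-x)^{n+1}/(n+1)$. Using $(1-x)^n=1-x\ell'(x)$ we get
$g_a'(x)=(u_a-x)\ell'(x)+1$. Since $\sum_a(u_a-y_a)=0$, the left side
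of~\eqref{eq:proper} equals
\[
\sum_a\int_{y_a}^{u_a}(u_a-x)\,\ell'(x)\,dx .
\]
On $[0,1]$ we have $\ell'(x)=\sum_{k=0}^{n-1}(1-x)^k\ge1$, because $n\ge1$. Each
integral is therefore at least $\frac12(u_a-y_a)^2$, whichever endpoint is
larger.

Taking $u=e_a$ in~\eqref{eq:proper} gives $L(y,a)\le L(e_a,a)=-\frac{m-1}{n+1}$.
Also $\ell\ge-H_n$ and $\sum_b(1-y_b)^{n+1}\le m-1$, so
$L(y,a)\ge-H_n-\frac{m-1}{n+1}$. Thus $L$ and $h$ each take values in an
interval of length $H_n$, and $|D_{ij}|\le2H_n$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\emph{Statement (i).} By Lemma~\ref{lem:phi}, $\varphi(\hat w_a)-L(\hat w,a)$
does not depend on $a$. The weights $\ind\{a=v\}-\hat w_a$ sum to zero, so we
may replace $\varphi(\hat w_a)$ by $L(\hat w,a)$ in Lemma~\ref{lem:R}. This
gives
\[
\Gamma(\lambda)=\E\big[L(\rho_S,v)-L(\hat w,v)\big]
+\E\sum_a\hat w_a\big(L(\hat w,a)-L(\rho_S,a)\big).
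\]
The first term is nonnegative by concavity and Jensen's inequality given $S$.
The second is at least $\frac12(1-\lambda)^2V$ by~\eqref{eq:proper}. Hence
\begin{equation}
\label{eq:GammaH}
\Gamma(\lambda)\ge\tfrac12(1-\lambda)^2V .
\end{equation}
Now use~\eqref{eq:rsGamma} with $\frac{G-1}{G}\ge\frac23$, and
then~\eqref{eq:balance}.

\emph{Statement (ii).} The prediction $y_i$ enters $r_i$ only through
$\frac1G\sum_{j\ne i}L(y_i,x_j)$. Given $S_i=s$, each $x_j$ has law $\rho_s$, so
this has mean $\frac{G-1}{G}\sum_a\rho_{s,a}L(y_i,a)$. By~\eqref{eq:proper} its
unique maximizer is $\rho_s$.

\emph{Statement (iii).} Let $\gamma_{\mathrm E}$ be Euler's constant. Then
\[
\gamma_{\mathrm E}-H_k+\log(k+1)=\sum_{j>k}\Big(\frac1j-\log\frac{j+1}{j}\Big)
\in\Big[0,\frac1{k+1}\Big].
\]
If $x_i=x_j$, the count terms cancel in both rewards. Otherwise
$N^{ij}_{x_i}+1$ and $N^{ij}_{x_j}+1$ are at least $\varepsilon G$, so
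$h(N^{ij}_{x_i})-h(N^{ij}_{x_j})$ differs between the rewards by at most
$1/(\varepsilon G)$. For the rule~\eqref{eq:harm},
\[
L(y,a)-\log y_a=\sum_{k>n}\frac{(1-y_a)^k}{k}-\frac1{n+1}\sum_b(1-y_b)^{n+1}.
\]
Both quantities on the right lie in $[0,\frac1{\varepsilon(G-1)}]$, the second
because $m\le1/\varepsilon$. So each $D_{ij}$ changes by at most
$\frac3{\varepsilon(G-1)}$, and each $r_i$ by at most $\frac3{\varepsilon G}$.

\emph{Statement (iv).} Let $M_{a,s}$ be the reward for the report $(a,P_a)$
against $(s,P_s)$. Antisymmetry gives $\sum_{a,s}\pi_a\pi_sM_{a,s}=0$, so some
$v$ with $\pi_v>0$ has $\sum_s\pi_sM_{v,s}\ge0$. This sum is the expected reward
of a response that always reports $(v,P_v)$ against a truthful peer. By
property (ii), reporting $(v,P_{S_1})$ earns at least as much, so
$\E[\rs]\ge0$. Exchangeability and antisymmetry give $\E[\rh]=0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:bts}]
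By Lemma~\ref{lem:R},
\begin{equation}
\label{eq:GammaB}
\Gamma(\lambda)=\E\sum_a\hat w_a\big(\varphi(\hat w_a)-\log\rho_{S,a}\big)
-\E\big[\varphi(\hat w_v)-\log\rho_{S,v}\big].
\end{equation}
A vector $x$ whose coordinates sum to zero has $\|x\|^2\le\frac12\|x\|_1^2$.
Pinsker's inequality therefore gives
\begin{equation}
\label{eq:pinsker}
\E\,\KL(\hat w\|\rho_S)\ge(1-\lambda)^2V .
\end{equation}
In (ii) and (iii), $\hat w_v$ is bounded away from zero, and substituting
$\varphi=\log+\beta$ in~\eqref{eq:GammaB} yields
\begin{equation}
\label{eq:split}
\Gamma(\lambda)=\Gamma_\infty+\E\sum_{a:\,\hat w_a>0}\hat w_a\big(\beta(\hat w_a)-\beta(\hat w_v)\big),
\qquad
\Gamma_\infty=\E\,\KL(\hat w\|\rho_S)+\E\log\frac{\rho_{S,v}}{\hat w_v}.
\end{equation}

\emph{Statement (ii).} Here $\hat w_v\ge\frac12$, so $\hat w_a\le\hat w_v$ for
all $a$. Since $\beta$ decreases, the sum in~\eqref{eq:split} is nonnegative.
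Jensen's inequality and~\eqref{eq:pinsker} give
$\Gamma_\infty\ge(1-\lambda)^2V$. Apply~\eqref{eq:rsGamma}.

\emph{Statement (i).} By (ii) we may assume $\lambda<\frac12$. Since
$\beta\ge0$, the first expectation in~\eqref{eq:GammaB} is at least
$(1-\lambda)^2V$ by~\eqref{eq:pinsker}. By Lemma~\ref{lem:phi} and
$\log x\le x-1$, the second is at most
\[
\E\bigg[\frac{\hat w_v+(1-\hat w_v)/(G-1)}{\rho_{S,v}}-1\bigg]
=\frac1{G-1}\,\E\,\frac{1-\rho_{S,v}}{\rho_{S,v}}
\le\frac{(1-\lambda)Q}{G-1}.
\]
The last step uses $1-\rho_{s,v}=(1-\lambda)(1-P_{s,v})$ and
$\rho_{s,v}\ge P_{s,v}$. The claim follows from
$1-\lambda\le2(1-\lambda)^2$ and~\eqref{eq:rsGamma}.

\emph{Statement (iii).} Put $u=\hat w_v$ and
$g(x)=x\log x+(1-x)\log(1-x)-\log x$. Conditioning on $S$ shows that
$\Gamma_\infty=\E[g(u)-g(\rho_{S,v})]$. On $[\varepsilon,\frac12]$ we have
$g''(x)=1/(x^2(1-x))\le2/\varepsilon^2$. Since $m=2$, we also have
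$\E(u-\rho_{S,v})^2\le V/2$. Expand $g$ around $\rho_{S,v}$. The linear term has
mean zero, so $\Gamma_\infty\le V/(2\varepsilon^2)$.

By Lemma~\ref{lem:phi}, the sum in~\eqref{eq:split} is
\[
(1-u)\big(\beta(1-u)-\beta(u)\big)\le-\frac{(1-u)(1-2u)}{2(G-1)}\le-\frac{\varepsilon}{2(G-1)} .
\]
Hence $\Gamma(\lambda)<0$ when $(G-1)V<\varepsilon^3$. Conclude
with~\eqref{eq:rsGamma} and~\eqref{eq:balance}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:reverse}]
Put $\delta=1-\lambda$. All implied constants are absolute.

\emph{Limiting rewards.} From $\E\zeta=0$ and $\E\zeta^2=2$ we get
$P_{s,0}=\frac12\pm4\varepsilon^2$. Thus
$\hat w_0=\delta(\frac12-\varepsilon\zeta)$ and
$\rho_{s,0}=\delta(\frac12\pm4\varepsilon^2)$. Given $w$, the strong law of
large numbers and~\eqref{eq:bts} show that the reward for answer $a$ and signal
$s$ converges almost surely to
\[
r^\infty(a,s)=\sum_{s'}w_{s'}\log\frac{\hat w_a}{\rho_{s',a}}-\KL(\hat w\|\rho_s).
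\]
The divergence is at most
$(\hat w_0-\rho_{s,0})^2/(\rho_{s,0}\rho_{s,1})=O(\delta\varepsilon^2)$.
Expanding the logarithms and using $1\le|\zeta|\le2$,
\[
r^\infty(0,s)=-2\varepsilon\zeta\,\big(1+O(\varepsilon)\big),
\qquad
r^\infty(1,s)=\frac{2\delta\varepsilon\zeta}{2-\delta}\,\big(1+O(\varepsilon)\big).
\]

\emph{Limiting advantages.} The limiting frequencies of the two answers are
$\frac\delta2(1+O(\varepsilon))$ and $\frac{2-\delta}2(1+O(\varepsilon))$, and
$\mu=0$. So $\sigma^2$ converges almost surely to
\[
4\varepsilon^2\zeta^2\Big(\frac\delta2+\frac{\delta^2}{2(2-\delta)}\Big)\big(1+O(\varepsilon)\big)
=\frac{4\delta\varepsilon^2\zeta^2}{2-\delta}\big(1+O(\varepsilon)\big)>0 .
\]
For either signal, the advantage of answer $1$ therefore converges to
$\operatorname{sign}(\zeta)\sqrt{\delta/(2-\delta)}\,(1+O(\varepsilon))$.

\emph{Expectations.} By exchangeability,
$\lambda\E[A_1\mid B_1=1]=\E[\frac1G\sum_iA_iB_i]$. The average on the right is
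at most $1$ in absolute value by the Cauchy--Schwarz inequality, so bounded
convergence applies. The claim follows from
$\E\operatorname{sign}(\zeta)=\frac13$ and $2-\delta=1+\lambda$.
\end{proof}

From now on $R$ and $\Gamma$ are averaged over views, and $v_z$ denotes the view
in $z$. The next lemma bounds what a sycophant gains from miscalibration.

\begin{lemma}[Gain from miscalibration]
\label{lem:drift}
For either reward, every $\lambda\in[0,1)$ and every table $q$,
\[
R(\lambda,q)\le-\Gamma(\lambda)+\sum_z\pi_z\,\nabla L(q_z,v_z)\cdot(\rho_z-q_z),
\]
where the gradient is taken in the first argument.
\end{lemma}

\begin{proof}
Apply Lemma~\ref{lem:R} to $q$ and to $\rho$, subtract, and condition on $z$.
This gives
\[
R(\lambda,q)+\Gamma(\lambda)
=\sum_z\pi_z\Big[L(\rho_z,v_z)-L(q_z,v_z)-\sum_a\rho_{z,a}\big(L(\rho_z,a)-L(q_z,a)\big)\Big].
\]
The inner sum is nonnegative, by~\eqref{eq:proper} for harmonic BTS and by
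Gibbs' inequality for BTS. Both scoring rules are concave, so
$L(\rho_z,v_z)-L(q_z,v_z)\le\nabla L(q_z,v_z)\cdot(\rho_z-q_z)$.
\end{proof}

We use the following theorem of \citet{rs}. Let $F_t,X_t,Y_t$ be nonnegative
adapted sequences with $\E_t[F_{t+1}]\le F_t-X_t+Y_t$, where $\E_t$ conditions
on the past. If $\sum_tY_t<\infty$ almost surely, then almost surely $F_t$ has a
finite limit and $\sum_tX_t<\infty$.

\begin{proof}[Proof of Theorem~\ref{thm:train}]
The letter $C$ and all implied constants denote deterministic numbers that do
not depend on $t$. Put $M_t=1$ in setting (a) and $M_t=1+T_t$ in setting (b), so
that $\sum_t\eta_t^2M_t^2<\infty$. By~\eqref{eq:GammaH} in (a), and by
Theorem~\ref{thm:bts}(i) in (b), there is $\gamma>0$ with
\begin{equation}
\label{eq:gamma}
\Gamma(\lambda)\ge\gamma(1-\lambda)^2\qquad\text{for all }\lambda\in[0,1).
\end{equation}

\emph{The step in $\theta$.} Conditional on the sampled group, $A_i$ has mean
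$\frac{c}{G-1}\sum_{j\ne i}D_{ij}$ for a constant $c>0$. In (b),
$c=\frac{G-1}{G}$. In (a), response $i$ is paired with a given $j$ with
probability $\sigma^2/(G-1)$, so $c=\sigma/(2H_n)$.

The advantages sum to zero, so $\theta_{t+1}=\theta_t+\eta_t\xi_t$ with
$\xi_t=\frac1G\sum_iA_iB_i$. Write $R_t=R(\lambda_t,q^t)$. We claim that
\begin{equation}
\label{eq:xi}
\E_t[\xi_t]=c\lambda_tR_t,
\qquad
|\xi_t|+|R_t|\le CM_t,
\qquad
\E_t[\xi_t^2]\le CM_t^2\lambda_t .
\end{equation}
The first identity follows by exchangeability. The second bound is immediate in
(a). In (b), each coordinate of $q^t$ is multiplied in one step by at least
$1-\kappa\eta_t\ge e^{-2\kappa\eta_t}$. Hence $|\log q^t_{z,a}|\le C(1+T_t)$ and
$|D_{ij}|\le CM_t$. The third bound holds because $\xi_t=0$ unless some
$B_i=1$, an event of probability at most $G\lambda_t$.

\emph{The predictions track the answers.} Write $\rho_z^t$ for $\rho_z$ at rate
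$\lambda_t$. From~\eqref{eq:update},
\begin{equation}
\label{eq:qstep}
\E_t[q_z^{t+1}-q_z^t]=\kappa\eta_t\pi_z(\rho_z^t-q_z^t),
\qquad
\|q_z^{t+1}-q_z^t\|\le C\eta_t .
\end{equation}
Fix $z$, and put $\alpha_t=\kappa\eta_t\pi_z$ and
$\nu_t=q_z^{t+1}-\E_t[q_z^{t+1}]$. These martingale differences are
$O(\eta_t)$, so $\sum_t\nu_t$ converges almost surely and its tails
$Z_t=\sum_{k\ge t}\nu_k$ tend to zero. Along each path,
\[
q_z^{t+1}+Z_{t+1}=(1-\alpha_t)(q_z^t+Z_t)+\alpha_t(\rho_z^t+Z_t).
\]
Since $\alpha_t\in(0,1)$ and $\sum_t\alpha_t=\infty$, almost surely every
coordinate satisfies
\begin{equation}
\label{eq:track}
\liminf_t\rho^t_{z,a}\le\liminf_tq^t_{z,a}\le\limsup_tq^t_{z,a}\le\limsup_t\rho^t_{z,a}.
\end{equation}
In (b), put $\tau_t=\min_zq^t_{z,v_z}>0$. Because
$\rho^t_{z,v_z}\ge P_{z,v_z}>0$, \eqref{eq:track} gives $\inf_t\tau_t>0$ almost
surely. In both settings, then, $L(q^t_z,v_z)$ is bounded along almost every
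path.

\emph{A Lyapunov function.} Define
\[
W(\theta,q)=\theta-e^{-\theta}-\frac c\kappa\sum_zL(q_z,v_z),
\qquad
F=f(W),\qquad f(x)=\log(1+e^x).
\]
Write $W_t$ and $F_t$ for the values at $(\theta_t,q^t)$. We have
$\partial_\theta W=1+e^{-\theta}=1/\lambda$. By~\eqref{eq:xi}
and~\eqref{eq:qstep}, the inner product of $\nabla W$ with the expected step is
\begin{equation}
\label{eq:Wdrift}
c\eta_t\Big(R_t-\sum_z\pi_z\nabla L(q^t_z,v_z)\cdot(\rho^t_z-q^t_z)\Big)
\le-c\gamma\eta_t(1-\lambda_t)^2,
\end{equation}
where the inequality is Lemma~\ref{lem:drift} together with~\eqref{eq:gamma}.

\emph{The second-order term.} The Hessian of $F$ is
$f''(W)\nabla W\nabla W^{\top}+f'(W)\nabla^2W$, and both $f'(x)$ and $f''(x)$
lie in $[0,\min(1,e^x)]$. Consider a set of tables on which each $L(q_z,v_z)$
and its first two derivatives are bounded. There
$\|\nabla W\|^2+\|\nabla^2W\|=O(1+e^{-2\theta})$ and
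$e^W=O(\exp(\theta-e^{-\theta}))$, so the Hessian of $F$ is bounded uniformly in
$\theta\in\mathbb R$.

In (a), $L$ is a polynomial and this applies to the set of all tables. In (b) it
applies to the set where $\min_zq_{z,v_z}\ge\tau_t/2$, which contains the
segment from $q^t$ to $q^{t+1}$. Taylor's theorem and~\eqref{eq:Wdrift} give
\[
\E_t[F_{t+1}]\le F_t-c\gamma\eta_tf'(W_t)(1-\lambda_t)^2+C_t\eta_t^2M_t^2 .
\]
Here $C_t$ is a constant in (a) and a nonincreasing function of $\tau_t$ in (b).
It is adapted and almost surely bounded in $t$, so the last term is almost
surely summable.

\emph{Convergence.} By the Robbins--Siegmund theorem, almost surely $F_t$ has a
finite limit and $\sum_t\eta_tf'(W_t)(1-\lambda_t)^2<\infty$. Suppose that the
limit is positive. Then $W_t$ is bounded, hence so is
$\theta_t-e^{-\theta_t}$, and hence so is $\theta_t$. This keeps
$f'(W_t)(1-\lambda_t)^2$ away from zero, which contradicts
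$\sum_t\eta_t=\infty$. So $F_t\to0$ and $W_t\to-\infty$. Since $L\le0$, it
follows that $\theta_t\to-\infty$ and $\lambda_t\to0$. Then $\rho_z^t\to P_z$,
and~\eqref{eq:track} gives $q_z^t\to P_z$.

\emph{The rate.} Put $\psi_t=e^{-\theta_t}$, so that
$\psi_t\lambda_t=1-\lambda_t$. The steps $\eta_t\xi_t$ are uniformly bounded.
Hence $\psi_{t+1}-\psi_t=-\psi_t\eta_t\xi_t+O(\psi_t\eta_t^2\xi_t^2)$,
and~\eqref{eq:xi} gives
\begin{equation}
\label{eq:psi}
\E_t[\psi_{t+1}-\psi_t]=-c\eta_t(1-\lambda_t)R_t+O(\eta_t^2M_t^2),
\qquad
\E_t[(\psi_{t+1}-\psi_t)^2]\le C\eta_t^2M_t^2\psi_t .
\end{equation}
Summing the first estimate and using $|R_t|\le CM_t$ shows that
$\E[\psi_t]\le C(1+T_t)^2$. The martingale differences
$\omega_t=\psi_{t+1}-\E_t[\psi_{t+1}]$ therefore satisfy
\[
\sum_t\frac{\E[\omega_t^2]}{(1+T_t)^2}\le C\sum_t\eta_t^2M_t^2<\infty .
\]
So $\sum_t\omega_t/(1+T_t)$ converges almost surely, and Kronecker's lemma gives
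$\sum_{k<t}\omega_k=o(T_t)$.

By Lemma~\ref{lem:R}, $R$ is continuous at $(0,P)$, so $R_t\to-\Gamma(0)$ almost
surely. Summing~\eqref{eq:psi} along the path now gives
$\psi_t/T_t\to c\Gamma(0)$. Since $\lambda_t=1/(1+\psi_t)$,
\[
T_t\lambda_t\to K=\frac1{c\,\Gamma(0)} .
\]
In (a) we have $\sigma^2\ge\frac23$, and $\Gamma(0)\ge\bar V/2$
by~\eqref{eq:GammaH}. Hence $K\le4\sqrt{3/2}\,H_n/\bar V\le5H_n/\bar V$.
\end{proof}

\end{document}
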